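\documentclass[american,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{bm}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}

\begin{document}

\title{A short proof of the consistency of\\ variable selection via thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to select covariates in a regression is to delete those whose estimated coefficients fall below a threshold. Ho and Nguyen showed that this recovers the relevant covariates, with probability tending to one, when the threshold is picked from a finite list by an information criterion. Their proof uses empirical processes indexed by estimated functions and a directional functional delta method. We prove their theorem from one inequality and the law of large numbers. The proof also needs less: the initial estimator need only be consistent, second moments suffice, the thresholding function may be discontinuous, and the penalty may vanish at any rate. The oracle property of the thresholded estimator follows at once.
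\end{abstract}

\section{Introduction}

Deciding which covariates affect a response is one of the basic problems of regression. Least squares and ridge estimators do not settle it directly, since their coordinates are rarely exactly zero, and so small estimates are often rounded down to zero afterwards.

Consider the linear model
\[
\bm{Y}=\mathbf{X}\bb_{0}+\bm{\epsilon},
\]
with design matrix $\mathbf{X}=(\bm{X}_{1},\dots,\bm{X}_{n})^{\top}\in\RR^{n\times p}$, errors $\bm{\epsilon}=(\epsilon_{1},\dots,\epsilon_{n})^{\top}$, and unknown $\bb_{0}\in\RR^{p}$. The dimension $p$ is fixed, and the pairs $(\bm{X}_{i},\epsilon_{i})$ are independent copies of a pair $(\bm{X},\epsilon)$. Writing $[p]=\{1,\dots,p\}$, the goal is to identify the set of irrelevant coordinates
\[
\cS_{0}=\{j\in[p]:\beta_{0,j}=0\}.
\]

The algorithm of \citet{HN} starts from an estimator $\hat{\bb}_{n}$ and fixed thresholds $\delta_{1}>\dots>\delta_{K}>0$. It refits the model at each threshold, selects an index $\hat{K}_{n}\in[K]$ by penalized least squares, and returns the set $\hat{\cS}_{n}$ of coordinates with $|\hat{\beta}_{n,j}|\le\delta_{\hat{K}_{n}}$. Their main result \citep[Thm.~3]{HN} is that, if every non-zero coefficient exceeds $\delta_{K}$ in absolute value and some regularity conditions hold, then
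\begin{equation}
\lim_{n\to\infty}\PP\left(\hat{\cS}_{n}=\cS_{0}\right)=1.\label{eq:consistency}
\end{equation}

Their proof, which is the only one we know of, has four stages. A functional limit theorem for the thresholded risk is derived from the theory of \citet{vdVW}. A limit law for the minimum risk is then obtained by the directional delta method, following \citet{West}. Next, the argument of \citet{Nguyen} identifies the limit of $\hat{K}_{n}$. Finally, this limit is translated into (\ref{eq:consistency}).

We show that these stages can be bypassed. Fluctuations of the minimum risk matter only when one must choose between thresholds that fit equally well in the limit. Here, all of the best-fitting thresholds return the same set, so the choice between them has no bearing on (\ref{eq:consistency}). Indeed, because $\delta_{K}>0$, with high probability \emph{every} threshold removes all of the irrelevant covariates. The only possible mistake is then to remove a relevant one as well. This raises the risk by an amount bounded away from zero, which a vanishing penalty cannot offset.

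The ingredients of this argument are classical. Recovery of the support by one well-placed threshold appears, for instance, in \citet[Thm.~2.7]{ZJL}. That omitting a relevant covariate costs more than the penalty is the underfitting half of the usual analysis of information criteria, as in \citet{Nishii}. The closest works of that kind are \citet{ZL} and \citet{PM}, who apply a criterion to nested models ordered by a preliminary fit; the latter bound the cost of an omission through a smallest eigenvalue, as we do. Our comparison of the fitted vector with $\bb_{0}$ is the ``basic inequality'' of penalized least squares \citep[Ch.~6]{BvdG}. Moreover, \citet[Sec.~2.2]{HN} themselves remark that a vanishing penalty suffices for the inclusion $\hat{\cS}_{n}\subset\cS_{0}$. Our contribution is to observe that their problem has no overfitting half, and to turn this into a direct proof. No result from the works above is used in that proof.

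Section 2 recalls the algorithm, and Section 3 contains the main theorem, its proof, and two companion results. Section 4 shows by example that three conditions left implicit by Ho and Nguyen cannot be omitted. Section 5 concludes, and the Appendix proves the companion results.

\section{The thresholding algorithm}

Let $\|\cdot\|$ be the Euclidean norm, and write
\[
L_{n}(\bm{b})=\frac{1}{n}\|\bm{Y}-\mathbf{X}\bm{b}\|^{2}.
\]
Each threshold $\delta_{k}$ comes with a function $t_{k}:\RR\to[0,1]$ and a possibly random penalty $P_{n,k}$. The function determines a transformation and a minimum risk,
\[
\bm{T}_{n,k}(\bb)=\left(\beta_{j}\,t_{k}(\hat{\beta}_{n,j})\right)_{j\in[p]}
\quad\text{and}\quad
\hat{\psi}_{n,k}=\min_{\bb\in\Theta}L_{n}\left(\bm{T}_{n,k}(\bb)\right).
\]
Ho and Nguyen define the algorithm with $\Theta=\RR^{p}$ and state their theorem for a suitably large compact $\Theta$. We treat both cases, in each of which the minimum is attained. The outputs are
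\[
\hat{K}_{n}=\min\left\{\underset{k\in[K]}{\arg\min}\left(\hat{\psi}_{n,k}+P_{n,k}\right)\right\}
\quad\text{and}\quad
\hat{\cS}_{n}=\left\{j\in[p]:|\hat{\beta}_{n,j}|\le\delta_{\hat{K}_{n}}\right\}.
\]

Our five assumptions are numbered to match those of \citet{HN}. The first is their beta-min condition, unchanged.

\begin{assumption}\label{a:min}
If $j\notin\cS_{0}$, then $|\beta_{0,j}|>\delta_{K}$.
\end{assumption}

\subsection{Thresholding functions}

We need $t_{k}$ to cut off at $\delta_{k}$, but we need no smoothness.

\begin{assumption}\label{a:thr}
For $k\in[K]$, we have $t_{k}(b)=\tau_{k}(|b|)$, where $\tau_{k}:[0,\infty)\to[0,1]$ is non-decreasing and vanishes exactly on $[0,\delta_{k}]$.
\end{assumption}

This covers the step function $\mathbf{1}(|b|>\delta_{k})$, as well as the cubic splines that \citet[Sec.~2.1]{HN} fix for the rest of their paper. Their Assumption 2, as printed, asks instead that $\tau_{k}(b)>0$ for all $b>0$. However, their splines vanish on $[0,\delta_{k}]$, and their proof identifies $t_{k}(b)=0$ with $|b|\le\delta_{k}$. We follow the splines and the proof, because the theorem is false under the printed wording (Section \ref{sec:examples}).

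\subsection{Penalty functions}

The penalties only have to be asymptotically negligible.

\begin{assumption}\label{a:pen}
For $k\in[K]$, we have $P_{n,k}\toP0$.
\end{assumption}

Ho and Nguyen also require that the penalties be positive and that
\begin{equation}
\sqrt{n}\left(P_{n,l}-P_{n,k}\right)\toP\infty\quad\text{whenever }l>k.\label{eq:separation}
\end{equation}
Dropping these requirements admits penalties of AIC and BIC type, and even $P_{n,k}=0$.

\section{Theoretical results}

Subscripts $\mathrm{R}$ and $\mathrm{I}$ denote the restrictions of a vector to the relevant coordinates $[p]\setminus\cS_{0}$ and to the irrelevant coordinates $\cS_{0}$. The last two assumptions concern the data and the initial estimator.

\begin{assumption}\label{a:mom}
The matrix $\bm{\Sigma}_{\mathrm{R}}=\EE[\bm{X}_{\mathrm{R}}\bm{X}_{\mathrm{R}}^{\top}]$ is finite and invertible, and $\bm{X}_{\mathrm{R}}\epsilon$ is integrable with mean zero.
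\end{assumption}

\begin{assumption}\label{a:est}
The initial estimator is consistent: $\hat{\bb}_{n}\toP\bb_{0}$.
\end{assumption}

Ho and Nguyen assume that $\bm{X}$ and $\epsilon$ have fourth moments, which gives the integrability in Assumption \ref{a:mom}, and that $\sqrt{n}(\hat{\bb}_{n}-\bb_{0})$ converges weakly, which gives Assumption \ref{a:est}. They use the rest of Assumption \ref{a:mom} without listing it. Namely, they invert $\bm{\Sigma}_{\mathrm{R}}$ in the proof of their Theorem 3, and from their Section 2 onward they take $\bb_{0}$ to minimize the mean squared error, which amounts to $\EE[\bm{X}\epsilon]=\bm{0}$. Their theorem fails without either property (Section \ref{sec:examples}). The following result therefore contains it.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:min}--\ref{a:est} hold. There is an $m<\infty$ such that, for $\Theta=\RR^{p}$ and for every compact $\Theta\supset[-m,m]^{p}$,
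\[
\lim_{n\to\infty}\PP\left(\hat{\cS}_{n}=\cS_{0}\right)=1.
\]
\end{thm}

\begin{proof}
By Assumption \ref{a:min}, we can fix $a>\delta_{K}$ such that $a<|\beta_{0,j}|$ for all $j\notin\cS_{0}$. Put $m=\max_{j}|\beta_{0,j}|/\tau_{K}(a)$. By Assumption \ref{a:est}, the event
\[
A_{n}=\left\{|\hat{\beta}_{n,j}|\le\delta_{K}\text{ for all }j\in\cS_{0},\text{ and }|\hat{\beta}_{n,j}|\ge a\text{ for all }j\notin\cS_{0}\right\}
\]
has probability tending to one. On $A_{n}$ we have $\cS_{0}\subset\hat{\cS}_{n}$, since $\delta_{\hat{K}_{n}}\ge\delta_{K}$. This settles the case $\cS_{0}=[p]$. Otherwise, let $\lambda_{\min}$ denote the smallest eigenvalue, which is a continuous function of a symmetric matrix. The law of large numbers and Assumption \ref{a:mom} give
\begin{equation}
\lambda_{n}=\lambda_{\min}\Big(\frac{1}{n}\sum_{i=1}^{n}\bm{X}_{i,\mathrm{R}}\bm{X}_{i,\mathrm{R}}^{\top}\Big)\toP\lambda_{\min}(\bm{\Sigma}_{\mathrm{R}})>0,
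\quad
w_{n}=\Big\|\frac{1}{n}\sum_{i=1}^{n}\bm{X}_{i,\mathrm{R}}\epsilon_{i}\Big\|\toP0.\label{eq:lln}
\end{equation}

Suppose that $A_{n}$ occurs and that $\hat{\cS}_{n}\ne\cS_{0}$, so that $\hat{\cS}_{n}$ contains some $j_{*}\notin\cS_{0}$. Write $\hat{\psi}_{n,\hat{K}_{n}}=L_{n}(\bm{b})$ with $\bm{b}\in\bm{T}_{n,\hat{K}_{n}}(\Theta)$. By Assumption \ref{a:thr}, $\bm{b}$ vanishes on $\hat{\cS}_{n}$. Hence $\bm{u}=\bm{b}-\bb_{0}$ vanishes on $\cS_{0}$, and $\|\bm{u}\|\ge|\beta_{0,j_{*}}|>\delta_{K}$.

On the other hand, $\hat{\psi}_{n,K}\le L_{n}(\bb_{0})$. Indeed, the vector with coordinates $\beta_{0,j}/t_{K}(\hat{\beta}_{n,j})$ for $j\notin\cS_{0}$, and $0$ elsewhere, lies in $[-m,m]^{p}$ and is mapped to $\bb_{0}$ by $\bm{T}_{n,K}$. Since $\hat{K}_{n}$ minimizes the criterion,
\begin{align*}
P_{n,K}-P_{n,\hat{K}_{n}}
&\ge\hat{\psi}_{n,\hat{K}_{n}}-\hat{\psi}_{n,K}
\ge L_{n}(\bb_{0}+\bm{u})-L_{n}(\bb_{0})\\
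&=\frac{1}{n}\|\mathbf{X}\bm{u}\|^{2}-\frac{2}{n}\bm{\epsilon}^{\top}\mathbf{X}\bm{u}
\ge\lambda_{n}\|\bm{u}\|^{2}-2w_{n}\|\bm{u}\|.
\end{align*}
Dividing by $\|\bm{u}\|^{2}$ and using $\|\bm{u}\|>\delta_{K}$, we obtain
\begin{equation}
\lambda_{n}\le\frac{2w_{n}}{\delta_{K}}+\frac{2\max_{k\in[K]}|P_{n,k}|}{\delta_{K}^{2}}.\label{eq:key}
\end{equation}
Thus, if $\hat{\cS}_{n}\ne\cS_{0}$, then either $A_{n}$ fails or (\ref{eq:key}) holds. By (\ref{eq:lln}) and Assumption \ref{a:pen}, the left side of (\ref{eq:key}) converges in probability to a positive constant and the right side to zero. Both alternatives therefore have probability tending to zero.
\end{proof}

The other two guarantees that Ho and Nguyen give for the algorithm also have short proofs, which we place in the Appendix. The first is the oracle property \citep[Thm.~4]{HN} of the estimator $\bar{\bb}_{n}$ with coordinates $\bar{\beta}_{n,j}=\hat{\beta}_{n,j}\mathbf{1}(j\notin\hat{\cS}_{n})$. We write $\rightsquigarrow$ for convergence in distribution.

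\begin{thm}\label{thm:oracle}
In the setting of Theorem \ref{thm:main}, $\PP(\bar{\bb}_{n,\mathrm{I}}=\bm{0})\to1$. If also $\sqrt{n}(\hat{\bb}_{n}-\bb_{0})\rightsquigarrow\bm{Z}$, then $\sqrt{n}(\bar{\bb}_{n,\mathrm{R}}-\bb_{0,\mathrm{R}})\rightsquigarrow\bm{Z}_{\mathrm{R}}$.
\end{thm}

The second is the convergence of the index $\hat{K}_{n}$ \citep[Thm.~2]{HN}, which our proof of Theorem \ref{thm:main} did not need. To state it, put $Y=\bm{X}^{\top}\bb_{0}+\epsilon$ and
\[
L(\bm{b})=\EE\left[(Y-\bm{X}^{\top}\bm{b})^{2}\right],\quad
\bm{T}_{0,k}(\bb)=\left(\beta_{j}\,t_{k}(\beta_{0,j})\right)_{j\in[p]},\quad
r_{k}=L\circ\bm{T}_{0,k}.
\]
When $\bm{X}$ and $\epsilon$ have second moments, $r_{k}$ is a non-negative quadratic, and so it attains a minimum $\psi_{k}$ on $\RR^{p}$. Let $k_{0}$ be the smallest index that minimizes $\psi_{k}$.

\begin{thm}\label{thm:index}
Suppose that $\bm{X}$ and $\epsilon$ have finite fourth moments, that $\hat{\bb}_{n}-\bb_{0}=O_{\PP}(n^{-1/2})$, that each $t_{k}$ is continuously differentiable, and that Assumption \ref{a:pen} and (\ref{eq:separation}) hold. If $\Theta$ is compact and contains a minimizer of each $r_{k}$, then $\PP(\hat{K}_{n}=k_{0})\to1$.
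\end{thm}

\section{Examples}\label{sec:examples}

We have made explicit three conditions on which \citet{HN} rely: the zero set of $t_{k}$, the orthogonality of $\bm{X}_{\mathrm{R}}$ and $\epsilon$, and the invertibility of $\bm{\Sigma}_{\mathrm{R}}$. We now check that (\ref{eq:consistency}) can fail, for every $\Theta$, when any one of them is removed.

Take $p=3$, $\hat{\bb}_{n}=\bb_{0}=(1,1,0)^{\top}$, $K=2$, $(\delta_{1},\delta_{2})=(2,1/2)$, and $P_{n,k}=kn^{-1/2}\log n$. Whenever $\hat{\psi}_{n,1}\le\hat{\psi}_{n,2}$, the algorithm selects $\hat{K}_{n}=1$ and returns $\hat{\cS}_{n}=\{1,2,3\}\ne\cS_{0}$. With $U_{1},\dots,U_{4}$ independent standard normal variables, consider the following scenarios.

\begin{description}
\item[E1] Let $\bm{X}=(U_{1},U_{2},U_{3})^{\top}$, $\epsilon=U_{4}$, and $t_{1}(b)=t_{2}(b)=b^{2}/(1+b^{2})$. These functions satisfy the printed Assumption 2 of \citet{HN}, but vanish only at zero.

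\item[E2] Let $\bm{X}=(U_{1},U_{2},U_{3})^{\top}$ and $\epsilon=-U_{1}-U_{2}$, with any $t_{1},t_{2}$ that satisfy our Assumption \ref{a:thr}. Only orthogonality fails.

\item[E3] Let $\bm{X}=(U_{1},-U_{1},U_{3})^{\top}$ and $\epsilon=0$, with $t_{1},t_{2}$ as in E2. Only invertibility fails.
\end{description}

In E1, $\hat{\psi}_{n,1}=\hat{\psi}_{n,2}$. In E2 and E3, $\bm{Y}=\bm{0}$ and $\bm{T}_{n,1}\equiv\bm{0}$, so $\hat{\psi}_{n,1}=0\le\hat{\psi}_{n,2}$. The output is thus always wrong in all three scenarios, although each satisfies Assumptions 1, 3, 4 and 5 of \citet{HN}.

\section{Conclusion}

The consistency of the thresholding algorithm rests on two facts: a positive threshold eventually removes every irrelevant covariate, and a vanishing penalty cannot pay for the removal of a relevant one. Neither fact involves a rate of convergence or a limit distribution. In particular, we have neither used nor reproved the weak limits in Theorem 1 and Lemma 1 of \citet{HN}.

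The proof also shows how much depends on the smallest threshold being fixed and positive. The simulations of Ho and Nguyen use the values $|\hat{\beta}_{n,j}|$ themselves as thresholds, a choice covered by neither their theorem nor ours. Candidates that retain irrelevant covariates are then present, and the size of the penalty matters again.

\appendix

\part*{Appendix}

\section{Proof of Theorem \ref{thm:oracle}}

On the event $\{\hat{\cS}_{n}=\cS_{0}\}$, we have $\bar{\bb}_{n,\mathrm{I}}=\bm{0}$ and $\sqrt{n}(\bar{\bb}_{n,\mathrm{R}}-\hat{\bb}_{n,\mathrm{R}})=\bm{0}$. By Theorem \ref{thm:main}, this event has probability tending to one. This gives the first claim, and Slutsky's theorem gives the second, as in \citet{HN}. \qed

\section{Proof of Theorem \ref{thm:index}}

Let $B$ be a closed ball about the origin that contains $\Theta$. Since $0\le t_{k}\le1$, it also contains $\bm{T}_{n,k}(\Theta)$ and $\bm{T}_{0,k}(\Theta)$. The difference $L_{n}-L$ is a quadratic polynomial, each of whose coefficients is a centered average of $n$ independent copies of a variable with finite variance. Chebyshev's inequality thus gives $\sup_{B}|L_{n}-L|=O_{\PP}(n^{-1/2})$. As $L$ is Lipschitz on $B$ and $t_{k}$ is locally Lipschitz, there is a constant $C$ such that
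\begin{align*}
|\hat{\psi}_{n,k}-\psi_{k}|
&\le\sup_{\bb\in\Theta}\left|L_{n}(\bm{T}_{n,k}(\bb))-L(\bm{T}_{0,k}(\bb))\right|\\
&\le\sup_{B}|L_{n}-L|+C\max_{j\in[p]}\left|t_{k}(\hat{\beta}_{n,j})-t_{k}(\beta_{0,j})\right|=O_{\PP}(n^{-1/2}).
\end{align*}

We finish with the usual comparison for information criteria \citep{SW,Nguyen}. The criterion at $k$ minus the criterion at $k_{0}$ equals
\[
D_{n,k}=(\psi_{k}-\psi_{k_{0}})+(P_{n,k}-P_{n,k_{0}})+O_{\PP}(n^{-1/2}).
\]
If $k<k_{0}$, then $D_{n,k}\toP\psi_{k}-\psi_{k_{0}}>0$. If $k>k_{0}$, then $\psi_{k}\ge\psi_{k_{0}}$, and (\ref{eq:separation}) gives $\sqrt{n}D_{n,k}\toP\infty$. Hence, with probability tending to one, $D_{n,k}>0$ for all $k\ne k_{0}$, and so $\hat{K}_{n}=k_{0}$. \qed

\end{document}
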